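# Order-Optimal Group Size for Bounded Group-Relative Credit with an Exact Per-Prompt Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust group-relative advantage should bound the credit of an outlying response and preserve the contrast among clean responses. The bounded credit of RoVR-GSPO does both, but gives up the identity that makes the expected update a positive multiple of a gradient. We determine when all three properties can hold.

Consider translation-invariant rules on $G$ rewards in $[0,M]$, with credit at most $\Lambda$, that keep unit contrast within a unit interval despite $r<G/2$ outliers. We require each prompt's expected on-policy update to be a positive multiple of the gradient of some monotone functional of its reward law. For $\Lambda\ge 13G/(G-2r)$, the largest feasible range satisfies
$$\log M\asymp\log\Lambda+(G-2r)^2/G .$$
The impossibility half needs no continuity or symmetry of the rule. An explicit split-sample credit attains the exponential range. For rules that compute the objective and the scale from disjoint subsamples, we find the exact exponent at subexponential leverage. It is the capacity of a binary channel, equal to $\log(5/4)$ when $r=0$.

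## 1 Introduction

Group-relative policy optimization scores each response against others sampled for the same prompt (Shao et al., 2024). Li et al. (2026) showed that one extreme reward can erase the contrast among the remaining responses, and that a robust center alone does not prevent this. Their method, RoVR-GSPO, therefore passes residuals through a bounded map.

Their guarantees are divided between two advantages. The bounded credit limits leverage and retains clean contrast. A separate, linear leave-one-out advantage has expected update $w\,\nabla\mathbb E R$, with a positive prompt weight $w$. For the bounded credit, they bound only a distortion from this direction. Bounded credit might still follow the gradient of a different, robust objective, or a better rule might do so.

We show that the three properties are compatible up to a reward range that is exponential in the group size, and no further. There are three contributions.

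- **A limit for all translation-invariant rules.** With credit at most $\Lambda\ge1$ and contrast retained under $r$ outliers, a monotone objective can exist only if $\log M=O(\log 2\Lambda+(G-2r)^2/G)$. For the RoVR credit with fixed tuning and equal blocks of odd size $n_0$, the limit is $M=O(n_0^{3/2})$.
- **A matching construction.** A split-sample credit reaches exponential range with leverage $O(G/(G-2r))$. Under the same requirements, the two established forms of exact identity, the mean objective and unbiased gradient estimation, allow only $M\le4\Lambda+1$.
- **An exact exponent for split rules.** For this class, at a fixed outlier fraction and subexponential leverage, we identify the optimal growth rate of $M$.

Like the leave-one-out theorem of Li et al., these results concern the on-policy score-function update for one prompt. They do not cover clipping, length normalization or sequence weights.

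## 2 Background: From Bounded Credit to Exact Objectives

### 2.1 Expected updates and admissible rules

An *advantage rule* is a Borel map $A:\mathbb R^G\to\mathbb R^G$, with $G\ge2$. A randomized rule is identified with its mean.

Fix a prompt, and let $P_\theta$ be the reward law of the policy $\pi_\theta$. A path $(P_\theta)$ of laws on $[0,M]$ is *regular* if it is continuously differentiable in total variation on a compact parameter interval. The expectation of $G^{-1}\sum_iA_i\,\partial_\theta\log\pi_\theta(Y_i)$ is $\Gamma(P_\theta;\dot P_\theta)$, where
$$\Gamma(P;\dot P)=\frac1G\sum_{i=1}^G\int A_i(x)\,\dot P(dx_i)\prod_{k\ne i}P(dx_k).\tag{1}$$
We take (1) as the definition of the expected update on every regular path.

Choose units so that clean rewards have spread one and the retained contrast has slope one. Fix an integer $0\le r<G/2$ and put $\gamma=1-2r/G$. A rule is *admissible* for $(r,\Lambda,M)$ if it has four properties.

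- **(A1) Calibration.** $A(R+y\mathbf 1)=A(R)$ for all $R$ and $y$.
- **(A2) Bounded leverage.** $|A_i(R)|\le\Lambda$ on $[0,M]^G$.
- **(A3) Retained contrast.** Suppose $R\in[0,M]^G$ and the rewards indexed by $H$, with $|H|\ge G-r$, lie in an interval of length one. Then $A_i-A_k\ge R_i-R_k$ for all $i,k\in H$ with $R_i>R_k$.
- **(A4) Exact objective.** There are functionals $J$ and $w>0$ on laws on $[0,M]$ such that, along every regular path, $J(P_\theta)$ is differentiable and
$$\Gamma(P_\theta;\dot P_\theta)=w(P_\theta)\,\frac{d}{d\theta}J(P_\theta).$$
The objective $J$ is nondecreasing in first-order stochastic dominance and strictly increasing under upward translation.

Let $M^\star(G,r,\Lambda)$ be the supremum of the ranges $M$ for which an admissible rule exists.

### 2.2 Two routes that give only linear range

The leave-one-out identity of Li et al. takes $J$ to be the mean. Unbiased estimators for robust objectives, such as OrderGrad (Parmas et al., 2026), take $w$ to be constant. Neither choice benefits from a larger group.

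**Proposition 2.1.** *If a rule is admissible with $J(P)=\mathbb E_PR$, or with $w$ constant, then $M\le4\Lambda+1$.*

Any substantial improvement must therefore change the objective and also use a prompt-dependent weight.

## 3 Split-Sample Credit for Group-Relative Policy Optimization

### 3.1 Robust reference and scale

Choose integers $n$, $a\ge1$ and $b\ge0$ such that $n-2a\ge2$ and $n':=G-n>2b$. Put $L=n/(n-2a)$.

For a multiset $Z$, its *central values* are those left after deleting the $a$ smallest and $a$ largest. Define
$$g_Z(u)=\frac1{|Z|}\sum_{z\in Z}\operatorname{clip}(z,u-1,u+1),$$
and let $h(Z)$ be the average of $g_Z(u)$ over the central values $u$ of $Z$. The reference $h$ is translation equivariant and nondecreasing in each entry. It equals the arithmetic mean when $Z$ has range at most one.

For a multiset $Z'$ of size $n'$, define the scale
$$\sigma(Z')=\max\{1,\ Z'_{(n'-b)}-Z'_{(b+1)}\}.$$

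### 3.2 Advantage construction

For response $i$, split the other $G-1$ indices uniformly into sets $S$ and $S'$ of sizes $n-1$ and $n'$. The *split credit* is
$$A_i^{\rm split}=2\,\mathbb E_{S,S'}[K_i],\qquad 
K_i=\frac{n\{h(R_{S\cup\{i\}})-h(R_S)\}}{\sigma(R_{S'})}.\tag{2}$$
After sorting, each term of $K_i$ is determined by at most four indices and the counts of $S$ around them. Hypergeometric counting therefore evaluates (2) in polynomial time.

**Proposition 3.1.** *The split credit satisfies (A1), is nondecreasing in the response's own reward, and equals $2(R_i-\bar R_{-i})$ on groups of range at most one. It satisfies (A4) with*
$$J(P)=\mathbb E_P\,h(R_1,\dots,R_n),\qquad w(P)=2\,\mathbb E_P\,\sigma(R_1,\dots,R_{n'})^{-1}.$$
*If $P=(1-\epsilon)P_0+\epsilon Q$, with both laws on $[0,M]$ and $P_0$ supported in a unit interval, then*
$$|J(P)-\mathbb E_{P_0}R|\le2\epsilon+M\,\mathbb P\{\mathrm{Bin}(n,\epsilon)>a\}.$$

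### 3.3 Leverage and resolution

The numerator in (2) is large only when the middle of $R_S$ is widely spread. Except on rare splits, $R_{S'}$ is then spread too, and the denominator compensates. Two hypergeometric tails measure the exceptions. For fixed index sets $X$ and $Y$ of sizes $r$ and $a+b$, let
$$\epsilon_0=\mathbb P\{|S\cap X|>a\ \text{ or }\ |S'\cap X|>b\},\qquad \epsilon_1=\mathbb P\{|S\cap Y|\ge a\}.$$

**Proposition 3.2.** *If $16L\epsilon_0\le1$ and $8LM\epsilon_1\le1$, then the split credit is admissible for $(r,\,2L+5,\,M)$.*

For example, take $G=64$, $n=26$, $a=12$ and $b=r$. For $r\le1$ we have $\epsilon_0=0$, and the proposition gives the following values.

| $r$ | $\epsilon_1$ | Range $M$ | Leverage of (2) | Leverage needed by the routes of Section 2.2 |
|---|---|---|---|---|
| 0 | $\binom{25}{12}/\binom{63}{12}$ | 4900 | at most 31 | at least 1224 |
| 1 | $39\binom{25}{12}/\binom{63}{13}$ | 490 | at most 31 | at least 122 |

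## 4 Theoretical Guarantees

We first treat all admissible rules, and then sharpen the exponent for two subclasses. Proofs are in Appendices B–D.

**Theorem 4.1 (Optimal reward range).** *There is an absolute constant $C$ such that, for all $G\ge2$, $0\le r<G/2$ and $\Lambda\ge1$,*
$$M^\star\le1024\,\Lambda e^{40G}\qquad\text{and}\qquad\log M^\star\le C(\log2\Lambda+\gamma^2G).\tag{3}$$
*If $\Lambda\ge13/\gamma$, then*
$$M^\star\ge\max\Big\{\Lambda,\ \frac{\gamma}{128}\,e^{\gamma^2G/225}\Big\},\tag{4}$$
*and consequently $\log M^\star\asymp\log\Lambda+(G-2r)^2/G$, with absolute constants.*

Without (A4), a clean majority suffices at every range, which is the resolution condition $G\ge2r+1$ of Li et al. An exact objective needs more. When $\Lambda\ge13/\gamma$ and $M$ exceeds a fixed power of $\Lambda$, the necessary and sufficient surplus is
$$G-2r=\Theta\big(\sqrt{r\log M}+\log M\big).$$

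The impossibility proof uses an exchange. Bounded credit charges only $O(\Lambda)$ for moving probability mass from a high reward to a very low one. Retained contrast lets a small raise for the other responses pay that charge. A rule can resist only by becoming almost insensitive to such raises. Its sensitivity is a polynomial of degree at most $G$, and cannot be extremely small on a large set.

Call a rule *monotone* if $A_i$ is nondecreasing in $R_i$. Call it *order preserving* if $R_i>R_k$ implies $A_i\ge A_k$.

**Theorem 4.2 (Monotone and order-preserving rules).** *If an admissible rule with $\Lambda\ge1$ is monotone or order preserving, then*
$$M\le1024\,\Lambda\big/\,\mathbb P\{\mathrm{Bin}(G,1/2)\le r\}.$$

Call an admissible rule a *split rule* if (A4) holds with $J(P)=\mathbb E_Ph(R_{1:n})$ and $w(P)=\mathbb E_PW(R_{1:G-n})$ for some $1\le n\le G$. Here $h$ may be any coordinatewise nondecreasing, translation-equivariant statistic, and $W$ any bounded nonnegative statistic. The leave-one-out identity has this form with $n=1$.

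Let $\mathrm{kl}$ denote the binary relative entropy. For $\rho\in[0,1/2)$, there is a unique $q\in(\rho,1/2)$ with
$$\mathrm{kl}(\rho,q)=\mathrm{kl}(1/2,q)=:\mathrm{Cap}(\rho).\tag{5}$$
This number is the capacity of the binary channel with output laws $\mathrm{Ber}(\rho)$ and $\mathrm{Ber}(1/2)$. At $\rho=0$ we have $q=1/5$ and $\mathrm{Cap}(0)=\log(5/4)$.

**Theorem 4.3 (Exact exponent for split rules).** *Fix $\rho\in[0,1/2)$, let $r=\lfloor\rho G\rfloor$, and let $G\to\infty$.*

1. *For each $E<\mathrm{Cap}(\rho)$, a split credit is admissible with $M=e^{EG}$ for all large $G$, with $\Lambda$ independent of $G$.*
2. *Every sequence of split rules with $1\le\Lambda\le e^{o(G)}$ has $\log M\le(\mathrm{Cap}(\rho)+o(1))G$.*

Finally, consider the RoVR credit. Each block has a center $\mu$ solving
$$\sum_x(x-\mu)\big/\sqrt{c^2+(x-\mu)^2}=0.$$
The reference $\hat\theta$ is the median of these centers plus a translation-invariant correction. The correction is bounded by a constant $C_0$ that depends only on the tuning (Li et al., 2026, Theorem 4.1). With $\chi(u)=u/\sqrt{1+u^2/\kappa^2}$, the credit is
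$$\chi(R_i-\hat\theta)\Big/\Big\{s_{\min}^2+G^{-1}\textstyle\sum_j\chi^2(R_j-\hat\theta)\Big\}^{1/2}.$$

**Proposition 4.4 (Range limit for RoVR).** *Suppose all blocks have the same odd size $n_0$. If the RoVR credit satisfies (A4) on $[0,M]$, then $M\le C'n_0^{3/2}$, where $C'$ depends only on $c,\kappa,s_{\min}$ and $C_0$.*

Adding blocks therefore does not raise this limit.

## 5 Conclusion

Bounded credit and clean contrast are compatible with an exact per-prompt objective. At a fixed outlier fraction and a sufficiently large fixed leverage, the price is a group of size $\Theta(\log M)$, and no translation-invariant rule pays less.

The general exponent is determined only up to a constant factor, and the constants in Theorem 4.1 are not optimized. For monotone rules with $r=0$ and subexponential leverage, the best base lies between $5/4$ and $2$. Its value outside the split class remains open.

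## A Related Work

The closest work is Li et al. (2026). Conditions (A1)–(A3) abstract their calibration, boundedness and contrast results, and (A4) extends their leave-one-out identity to arbitrary monotone objectives. Their center-only impossibility result concerns raw residuals divided by a shared scale. Theorem 4.1 imposes no such form.

**Objectives of normalized updates.** Yang et al. (2026) give a three-action example in which the standardized update is not parallel to the mean-reward gradient. Patel et al. (2026) derive a scalar objective for an ordinal decomposition of discrete rewards. Gao et al. (2026) find a rotational component in the update when rewards depend on the group. These works analyze particular rules, whereas we optimize over rules and objectives.

**Order-statistic gradients.** Averaging leave-one-out increments over subsets comes from Walder and Karkhanis (2025) and Parmas et al. (2026), building on the baseline of Kool et al. (2019). The numerator of (2) is Tukey's sensitivity curve, and dividing by an independent scale follows Li et al. The new point is that nested trimming levels make the averaged ratio uniformly bounded over an exponential range.

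**Paths of apparent improvement.** Disproving an objective by a path of locally favorable moves is a classical idea, seen in money-pump arguments and in McKelvey (1976). We make it quantitative through minimum-modulus estimates.

## B Proofs for the Range Limits

This appendix proves (3), Theorem 4.2, and Propositions 2.1 and 4.4. Assume (A1), (A2) and (A4). We identify laws with their densities and write $P+y$ for a translate.

### B.1 Test laws and the gain from translation

The *tent* on an interval of length $\ell$ is the symmetric triangular density $f$ on it. It has $\|f'\|_1=4/\ell$. Its score $s=-f'/f$ is increasing on the support, with $\mathbb Es(X)=0$ and $\mathbb E[Xs(X)]=1$.

Put $m=M/8$, assume $m>2$, and recenter the reward interval as $[-4m,4m]$. Let $F^+$, $V^+$ and $U$ be the tents on $[m-1,m]$, $[m/2,m]$ and $[-2m,2m]$. Let $F^-$ and $V^-$ be the reflections of $F^+$ and $V^+$. For $\beta\in[0,1]$, define
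$$D^\pm=\frac{(1-\beta)V^\mp+2\beta U}{1+\beta},\qquad Q_p^\pm=(1-p)F^\pm+pD^\pm,\qquad p^*=\frac{1+\beta}2 .$$
Then $\|(D^\pm)'\|_1\le8/m$. Dropping the sign, set
$$T(p)=\Gamma(Q_p;-Q_p'),\qquad N(p)=\Gamma(Q_p;D-F).$$
If $y$ is $C^1$ and the supports stay in range, the path $p\mapsto Q_p+y(p)$ is regular. By (A1), its expected update is
$$y'(p)T(p)+N(p).\tag{6}$$
Condition (A2) gives $|N|\le2\Lambda$. Condition (A4), applied to translations, gives $T\ge0$ on $[0,1]$.

Say that $H\subseteq[G]$ *has slope* $\lambda\ge0$ if, whenever the rewards in $H$ lie in a unit interval, $A_i-A_k\ge\lambda(R_i-R_k)$ for all $i,k\in H$ with $R_i>R_k$.

**Lemma B.1.** *We have $T(p)=\sum_{H\subseteq[G]}T_H(1-p)^{|H|}p^{G-|H|}$ with $|T_H|\le4\Lambda$. If $H$ has slope $\lambda$, then*
$$T_H\ge\lambda\frac{(|H|-1)_+}{G}-\frac{16\Lambda}{m},$$
*and the last term can be omitted when $H=[G]$. For a monotone rule, every $T_H\ge0$.*

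*Proof.* Draw independent $X_i\sim F$ for $i\in H$ and $X_i\sim D$ for $i\notin H$. Let $s_i$ be the score of $X_i$ under its own density. Expanding (1) gives the formula with
$$T_H=G^{-1}\sum_i\mathbb E[A_is_i].$$
Since $\mathbb E|s_i|\le4$, we have $|T_H|\le4\Lambda$. Also, $\mathbb E[A_is_i]$ is the derivative of $\mathbb EA_i$ under a shift of $X_i$ alone, so it is nonnegative for a monotone rule.

Let $\bar A$ be the average of $A_i$ over $H$, or zero if $H$ is empty. By (A1), $\mathbb E\bar A(X+y\mathbf1)$ does not depend on $y$. Differentiating the joint density gives $\mathbb E[\bar A\sum_is_i]=0$. Hence
$$GT_H=\frac1{|H|}\sum_{\substack{i<k\\ i,k\in H}}\mathbb E[(A_i-A_k)(s_i-s_k)]+\sum_{i\notin H}\mathbb E[(A_i-\bar A)s_i],$$
where the first sum is absent if $H$ is empty. The tent score is increasing, so each expectation in the first sum is at least $\lambda\,\mathbb E[(X_i-X_k)(s_i-s_k)]=2\lambda$. Each term of the second sum is at least $-2\Lambda\cdot8/m$. ∎

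Since $(G-r-1)/G\ge1/4$, condition (A3) yields
$$T_H\ge1/8\quad\text{whenever } |H|\ge G-r\text{ and }m\ge128\Lambda.\tag{7}$$

*Proof of Proposition 2.1.* We may assume $M>1$. Take the unit tents at the two ends of the reward interval. The computation for $H=[G]$ uses only a unit tent, and shows that its translation gain is some $T_0\ge(G-1)/G\ge1/2$. Along the mixture path between the two tents, the expected update is at most $2\Lambda$.

If $w$ is constant, integrating along the translation path and along the mixture path gives $T_0(M-1)\le2\Lambda$. If $J$ is the mean, then $w=T_0$ at the lower tent, and the initial derivative along the mixture path gives the same inequality. ∎

### B.2 The exchange inequality

Define, with the convention $1/0=\infty$,
$$v^\pm(p)=\min\Big\{\frac{2\Lambda}{T^\pm(p)},\ \frac{4m}{\beta p}\Big\},\qquad I^\pm=\int_0^{p^*}v^\pm(p)\,dp .$$

**Lemma B.2.** *If both $v^\pm$ are finite on $[0,p^*]$, then $\max(I^+,I^-)>m/2$.*

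*Proof.* We first show that
$$v^+T^++N^+\ge0,\qquad -v^-T^-+N^-\le0.\tag{8}$$
Where the first entry attains the minimum, this follows from $|N|\le2\Lambda$.

For the second entry, let $\beta,p>0$. We claim that, for every $x$,
$$\int_{-\infty}^x(D^+-F^+)\le\frac{4m}{\beta}D^+(x).\tag{9}$$

- For $x\ge m$, the left side is nonpositive.
- For $|x|\le m$, we have $D^+\ge\beta U\ge\beta/(4m)$, so the right side is at least one.
- For $-2m\le x<-m$, the left side equals $D^+(x)(x+2m)/2$.
- For $x<-2m$, both sides vanish.

Consider a short path $\theta\mapsto Q_\theta^++y(\theta)$ through $\theta=p$, with $y(p)=0$ and $y'(\theta)=4m/(\beta\theta)$. Since $Q_\theta^+\ge\theta D^+$, inequality (9) shows that its distribution function is pointwise nonincreasing in $\theta$. Thus $J$ is nondecreasing along it, and (6) is nonnegative. The reflected path is stochastically nonincreasing and gives the other inequality in (8).

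Now suppose $I^+,I^-\le m/2$, and put $z=I^++I^-+m/2\le3m/2$. The functions $v^\pm$ are continuous because they are finite. Follow the path from $F^+$ with $y'=v^+$, and the path from $F^-+z$ with $y'=-v^-$. Both stay within $[-4m,4m]$. By (8) and (A4),
$$J(F^+)\le J(Q^+_{p^*}+I^+),\qquad J(Q^-_{p^*}+I^++m/2)\le J(F^-+z).$$
We have $Q^\pm_{p^*}=\frac{1-\beta}2(F^\pm+V^\mp)+\beta U$. Match $F^+$ with $V^+$, $V^-$ with $F^-$, and $U$ with itself. This shows that $Q^-_{p^*}+m/2$ stochastically dominates $Q^+_{p^*}$.

The two inequalities therefore combine to give $J(F^+)\le J(F^-+z)$. But $F^+=F^-+(2m-1)$, and $2m-1>3m/2\ge z$. This contradicts strict increase under translation. ∎

### B.3 Arbitrary admissible rules

We use the following form of Cartan's estimate (Levin, 1964, Chapter I, Theorem 11).

> Let $f$ be holomorphic on $|z|\le2eR$, with $f(0)=1$ and $|f|\le e^\Omega$ there. Let $0<\eta\le3e/2$. Then $\log|f(z)|\ge-\{2+\log(3e/(2\eta))\}\,\Omega$ on $|z|\le R$, outside discs whose radii sum to at most $4\eta R$.

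*Proof of (3).* We may assume $m\ge128\Lambda$, since otherwise $M<1024\Lambda$. Then (7) holds. In particular $T(0)\ge1/8$, so $v^\pm$ is finite when $\beta>0$. Every estimate below applies to both signs.

*First bound.* Take $\beta=1$, and factor $T(p)=T(0)\prod_k(1-p/z_k)$, with at most $G$ factors. For $p>0$ we have $|1-p/z|\ge|1-p/|z||$. Writing $\log^-x=\max(0,-\log x)$, we also have
$$\int_0^\infty\log^-|1-u|\,\frac{du}u=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4 .$$
Therefore
$$\int_0^1\log^-\frac{T(p)}{T(0)}\,\frac{dp}p\le\frac{\pi^2G}4 .$$
It follows that the set $\mathcal B=\{p\in(0,1]:T(p)<e^{-40G}/8\}$ satisfies $\int_{\mathcal B}dp/p\le\pi^2/160<1/16$.

Use the second entry of $v$ on $\mathcal B$ and the first entry elsewhere. This gives $I^\pm\le m/4+16\Lambda e^{40G}$. Lemma B.2 now yields $m<64\Lambda e^{40G}$, which proves the first bound.

*Second bound.* Put $\ell=\log(66\Lambda)$ and $\beta=\gamma+\sqrt{2\ell/G}$. Since $\beta^2G\le2\gamma^2G+4\ell$, it suffices to prove
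$$M\le1024\,\Lambda e^{730\beta^2G}.\tag{10}$$
If $\beta>1/2$, this follows from the first bound. Otherwise use this $\beta$ in the test laws, and put $p_0=(1-\beta)/2\ge1/4$.

For $p\le p_0$, Hoeffding's inequality gives $\mathbb P\{\mathrm{Bin}(G,p)>r\}\le e^{-\ell}$. By (7) and Lemma B.1,
$$T(p)\ge\tfrac18-(4\Lambda+\tfrac18)e^{-\ell}\ge\tfrac1{16}.$$
For complex $p$, Lemma B.1 gives
$$|T(p)|\le4\Lambda(|p|+|1-p|)^G\le4\Lambda(1+4|p-\tfrac12|^2)^{G/2}\le4\Lambda e^{2G|p-1/2|^2}.$$

Apply Cartan's estimate to $f(z)=T(p_0+z)/T(p_0)$, with $R=\beta$ and $\eta=1/512$. On $|z|\le2e\beta$ we have $|p_0+z-1/2|\le6\beta$, so
$$\log|f|\le\ell+72\beta^2G\le73\beta^2G .$$
Since $2+\log(768e)<10$, we obtain $T\ge e^{-730\beta^2G}/16$ on $[0,p^*]$, except on a subset of $[p_0,p^*]$ of length at most $\beta/64$. On that subset, $v\le16m/\beta$. Thus
$$I^\pm\le m/4+32\Lambda e^{730\beta^2G},$$
and Lemma B.2 gives (10). ∎

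### B.4 Monotone rules and the RoVR credit

Take $\beta=0$ and $\Lambda\ge1$. For $t\in(0,1]$, we claim that
$$T^\pm\ge t-16\Lambda/m\ \text{ on }[0,1/2]\quad\Longrightarrow\quad M\le256\Lambda/t.\tag{11}$$
Otherwise $m>32\Lambda/t$. Then $T^\pm\ge t/2$ and $I^\pm\le2\Lambda/t<m/2$, contrary to Lemma B.2. The conclusion of (11) is also trivially true when $m\le2$.

*Proof of Theorem 4.2.* Under either hypothesis, Lemma B.1 gives $T_H\ge-16\Lambda/m$ for every $H$. For $|H|\ge G-r$, it gives $T_H\ge1/4-16\Lambda/m$. The probability $\mathbb P\{\mathrm{Bin}(G,p)\le r\}$ decreases in $p$, so (11) applies with $t=\frac14\mathbb P\{\mathrm{Bin}(G,1/2)\le r\}$. ∎

*Proof of Proposition 4.4.* The RoVR credit is translation invariant, order preserving, and bounded by $\Lambda=\max(1,\kappa/s_{\min})$. Let $B=G/n_0$. Call $H$ *dominant* if it contains a strict majority of the indices in a strict majority of the blocks.

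A dominant set has $|H|\ge(B+1)(n_0+1)/4$, so $(|H|-1)/G\ge1/4$. Suppose each index belongs to $H$ independently with probability $1-p\ge1/2$. Because $n_0$ is odd, each block has an $H$-majority with probability at least $1/2$. Hence $H$ is dominant with probability at least $1/4$.

Now let the rewards of a dominant $H$ lie in a unit interval. If a block with an $H$-majority has its center at distance $d$ from this interval, its score equation forces
$$\frac d{\sqrt{c^2+d^2}}\le\frac{n_0-1}{n_0+1},\qquad\text{so}\qquad d\le\frac{c\sqrt{n_0}}2 .$$
The median of the centers obeys the same bound. All residuals in $H$ are therefore at most $1+c\sqrt{n_0}/2+C_0$ in magnitude.

We have $\chi'(u)=(1+u^2/\kappa^2)^{-3/2}$, and the scale is at most $(s_{\min}^2+\kappa^2)^{1/2}$. Thus $H$ has slope $\lambda=c'n_0^{-3/2}$, for some $c'\in(0,1]$ depending only on the tuning. Every other set has slope zero. Apply Lemma B.1 and (11) with $t=\lambda/16$. ∎

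## C Proofs for Split Credit

This appendix proves Propositions 3.1 and 3.2 and the constructive half of Theorem 4.1.

### C.1 Objective and fidelity

*Proof of Proposition 3.1.* Calibration and monotonicity follow from the properties of $h$ and $\sigma$. On a group of range at most one, $K_i=R_i-\bar R_S$, which averages to $R_i-\bar R_{-i}$.

Insert one split into (1). The term $h(R_S)$ vanishes because $\dot P$ has total mass zero. The remaining integral factors, because $S\cup\{i\}$ and $S'$ are disjoint. Symmetry of $h$ gives
$$n\int h\,d(\dot P\otimes P^{\otimes(n-1)})=\frac d{d\theta}J(P_\theta).$$
The functional $J$ inherits monotonicity and translation equivariance from $h$. This proves (A4).

For the last claim, couple a sample from $P$ with one from $P_0$, replacing each entry independently with probability $\epsilon$. If there are $k\le a$ replacements, all central values lie in the clean interval. Clean entries are then unclipped, and each clipped replacement is within two of the entry it replaced. So $h$ is within $2k/n$ of the clean sample mean. Otherwise the difference is at most $M$. Take expectations. ∎

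### C.2 Leverage and retained contrast

*Proof of Proposition 3.2.*

*Leverage.* Let $Z=R_S$, $Z'=R_{S'}$ and $d=Z_{(n-a)}-Z_{(a)}$. Adding $R_i$ to $Z$ changes $g_Z$ by at most $2/n$, uniformly. It also adds exactly one central value, namely $\operatorname{clip}(R_i,Z_{(a)},Z_{(n-a)})$. Since $g_Z$ is 1-Lipschitz,
$$n\,|h(R_{S\cup\{i\}})-h(R_S)|\le2+Ld .$$

Order the other $G-1$ rewards, breaking ties by index. If fewer than $a$ of the lowest $a+b$ belong to $S$, then $Z'_{(b+1)}\le Z_{(a)}$. The same argument applies at the top. Hence $d\le\sigma(Z')$ outside an event $\mathcal F$ of probability at most $2\epsilon_1$, and
$$|K_i|\le L+2+LM\,\mathbf 1_{\mathcal F}.\tag{12}$$
This gives $|A_i^{\rm split}|\le2(L+2+2LM\epsilon_1)\le2L+5$.

*Contrast.* Let $H$ be as in (A3), and take $i,j\in H$ with $\Delta=R_i-R_j>0$. Draw the split $(S,S')$ for response $j$. Replacing $i$ by $j$ in it gives a uniform split for response $i$. Let $\mathcal E$ be the event that $|S\setminus H|\le a$ and $|S'\setminus H|\le b$. Then $\mathbb P(\mathcal E^c)\le\epsilon_0$.

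The difference between the numerators of $K_i$ and $K_j$ is
$$n\{h(R_{S_0\cup\{i\}})-h(R_{S_0\cup\{j\}})\},\qquad S_0=S\setminus\{i\},\tag{13}$$
whether $i\in S$ or $i\in S'$. It is nonnegative, because $h$ is nondecreasing.

On $\mathcal E$, both scales equal one and all central values in (13) lie in the clean interval. Raising the distinguished entry from $R_j$ to $R_i$ raises its own clipped summand by $\Delta$ and lowers no other summand. Thus $K_i-K_j\ge\Delta$ on $\mathcal E$.

In general, the two scales are at least one and differ by at most $\Delta$. Nonnegativity of (13) then gives $K_i-K_j\ge-|K_j|\Delta$. Applying (12) to response $j$, we obtain
$$A_i^{\rm split}-A_j^{\rm split}\ge2\Delta\{1-(L+3)\epsilon_0-2LM\epsilon_1\}\ge\Delta,$$
where we used $L+3\le4L$. ∎

### C.3 Choice of parameters

*Proof of (4) and completion of Theorem 4.1.* The rule $R_i-\bar R$ is admissible with $M=\Lambda$.

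Now put $M=(\gamma/128)e^{\gamma^2G/225}$. We may assume $M\ge1$, which implies $\gamma G\ge100$. Choose
$$n=\lceil G/2\rceil,\qquad a=\lceil G(\tfrac14-\tfrac\gamma{12})\rceil,\qquad b=\lceil G(\tfrac14-\tfrac\gamma6)\rceil .$$
Then $n'>2b$, $n-2a\ge\gamma G/6-2\ge\gamma G/7$, and $L\le4/\gamma$.

The three counts defining $\epsilon_0$ and $\epsilon_1$ have means at most $r/2$, $r/2+1/4$ and $(a+b)/2$. We also have $b-r/2\ge\gamma G/12$ and $a-b\ge\gamma G/12-1$. Each event therefore requires a deviation of at least $\gamma G/30$.

Each count is a sum of at most $G/2$ draws without replacement. Hoeffding's (1963) bound, $e^{-2t^2/k}$ for a deviation $t$ in $k$ draws, gives
$$\epsilon_0\le2e^{-\gamma^2G/225},\qquad\epsilon_1\le e^{-\gamma^2G/225}.$$
Both hypotheses of Proposition 3.2 hold, and $2L+5\le13/\gamma$. This proves (4).

Finally, $128/\gamma\le\Lambda^2$, so (4) gives $(M^\star)^4\ge\Lambda^3\cdot\Lambda^{-2}e^{\gamma^2G/225}$. Together with (3), this proves the two-sided estimate. ∎

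## D Proofs for the Exact Exponent

This appendix proves Theorem 4.3, with $q$ as in (5).

### D.1 Achievability

Choose $\xi\in(0,1)$ with $q=\xi/2+(1-\xi)\rho$, and $\alpha>0$ with $\rho+\alpha<1/2-\alpha$. Set
$$n=\lfloor\xi G\rfloor,\qquad a=\lfloor(\tfrac12-\alpha)n\rfloor,\qquad b=\lfloor(\rho+\alpha)n'\rfloor .$$
Then $L\le1/(2\alpha)$, and $\epsilon_0\to0$ by Hoeffding's inequality.

For large $G$, the threshold $a$ exceeds the mode of $|S\cap Y|$. Unimodality and Stirling's formula give
$$\epsilon_1\le G\binom{n-1}a\binom{n'}b\Big/\binom{G-1}{a+b}=e^{-GE_\alpha+o(G)},$$
where
$$E_\alpha=\xi\,\mathrm{kl}(\tfrac12-\alpha,q_\alpha)+(1-\xi)\,\mathrm{kl}(\rho+\alpha,q_\alpha),\qquad q_\alpha=\xi(\tfrac12-\alpha)+(1-\xi)(\rho+\alpha).$$
As $\alpha\to0$, we have $E_\alpha\to\mathrm{Cap}(\rho)$. Fix $\alpha$ with $E_\alpha>E$ and apply Proposition 3.2. ∎

### D.2 Converse

Call a polynomial *$d$-positive* if it has the form $\sum_lc_lp^l(1-p)^{d-l}$ with all $c_l\ge0$.

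**Lemma D.1.** *Let $f$ be $d$-positive with $d\le G$, and let $u\in[0,1]$. If $\max_{[0,1]}f\le e^{o(G)}f(u)$, then*
$$f(q)\ge f(u)\,e^{-d\,\mathrm{kl}(u,q)-o(G)}.$$

*Proof.* We may assume $d\ge1$ and $f(u)>0$. Some summand $f_l$ has $f_l(u)\ge f(u)/(d+1)$. With $x=l/d$,
$$f_l(p)=f_l(x)e^{-d\,\mathrm{kl}(x,p)}.$$
Taking $p=u$ gives $d\,\mathrm{kl}(x,u)=o(G)$, so $d(x-u)^2=o(G)$ by Pinsker's inequality. The function $\mathrm{kl}(\cdot,q)$ is bounded and uniformly continuous, and hence $d\,\mathrm{kl}(x,q)\le d\,\mathrm{kl}(u,q)+o(G)$. Now take $p=q$ and use $f_l(x)\ge f_l(u)$. ∎

*Proof of Theorem 4.3(2).* Use the test laws of Appendix B with $\beta=0$. We may assume $m\ge128\Lambda$. Translation equivariance and stochastic dominance give
$$J(F^+)-J(F^-)=2m-1,\qquad J(Q^+_{1/2})\le J(Q^-_{1/2})+m/2 .$$
For one of the two signs, $J(Q_p)$ therefore changes by at least $m/2$ on $[0,1/2]$. Fix that sign and put $\varphi(p)=|\frac d{dp}J(Q_p)|$. Then $\varphi(p_1)\ge m$ for some $p_1\le1/2$.

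The supports of $F$ and $D$ are ordered and $h$ is nondecreasing. The Bernstein coefficients of $J(Q_p)$ are thus monotone, with range at most $2m$. So $\varphi$ is $(n-1)$-positive and at most $2mn$.

By (A4), $T(p)=w(Q_p)$ and
$$T(p)\varphi(p)=|N(p)|\le2\Lambda.\tag{14}$$
The polynomial $T$ is $(G-n)$-positive, hence also $G$-positive. Its degree-$G$ Bernstein coefficients are the averages of $T_H$ over sets of equal size. By (7) and Lemma B.1,
$$\tfrac18\,\mathbb P\{\mathrm{Bin}(G,p)\le r\}\le T(p)\le4\Lambda .\tag{15}$$

If $p_1\le q$, then (15) gives
$$T(p_1)\ge\tfrac18\,\mathbb P\{\mathrm{Bin}(G,q)=r\}=e^{-G\,\mathrm{Cap}(\rho)-o(G)}.$$

If $p_1>q$, then $\mathrm{kl}(p_1,q)\le\mathrm{Cap}(\rho)$. Apply Lemma D.1 to $\varphi$ at $u=p_1$. Apply it also to $T$ at $u=r/G$, where $T\ge1/(8(G+1))$ by (15). This gives
$$\varphi(q)\ge m\,e^{-n\,\mathrm{Cap}(\rho)-o(G)},\qquad T(q)\ge e^{-(G-n)\mathrm{Cap}(\rho)-o(G)}.$$

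Evaluating (14) at $p_1$ in the first case and at $q$ in the second gives $m\le2\Lambda\,e^{G\,\mathrm{Cap}(\rho)+o(G)}$. Since $M=8m$ and $\log\Lambda=o(G)$, the theorem follows. ∎
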